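# A Single-Potential Analysis of Triple-Optimistic Learning for Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Optimistic³ algorithm of Guo, Zu and Liu (2025) for stochastic contextual bandits with general constraints. Their main theorem gives $\tilde O(\sqrt T)$ regret and constraint violation without Slater's condition. We give a short, self-contained proof for the same algorithm and the same parameter range. It replaces the five lemmas of the original proof with one deterministic inequality for one potential, a soft maximum of the cumulative scores plus a quadratic in the dual variable. The inequality follows from Taylor's theorem and an algebraic identity. The proof gives explicit constants and uses the sum of squared confidence widths only at the actions played.

## 1. Introduction

In a contextual bandit with general constraints, a learner repeatedly sees a context, picks an action, and observes a noisy reward and a noisy cost of either sign. It seeks a large total reward with a nonpositive total cost. Budgets and fairness requirements both fit this model.

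Earlier guarantees depended on Slater's condition, which asks for a policy that is feasible with a margin $\delta>0$. Slivkins et al. (2023) obtained $\tilde O(\sqrt T/\delta)$ regret and violation for known $\delta$, and Guo & Liu (2024) obtained $\tilde O(T^{3/4})$ without a margin. Guo et al. (2025, Theorem 5.1) then showed that their algorithm Optimistic³ attains $\tilde O(\sqrt T)$ without one.

The algorithm consists of two short recursions, but its analysis has many parts. A "regret plus drift" lemma is assembled from a pushback lemma, a drift lemma for a shifted dual variable, a cross-term lemma and Pinsker's inequality. Five remainder terms are then estimated separately. We know of no other proof of the theorem, which leads us to ask:

*Can Optimistic³ be analyzed as directly as ordinary exponential weights, by bounding one potential from above and below?*

We show that it can. First, we prove that a suitable potential grows in each round by at most the estimated reward plus a squared estimation error. The main step is to evaluate the soft maximum at one auxiliary point, chosen so that the primal and dual cross terms cancel. Second, we build this point from the true cost function, so the change in the estimator between rounds never has to be measured. Third, the inequality holds on every sample path, so no bound on the dual variable is needed when the confidence intervals fail. Table 1 compares the two proofs.

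| Step | Guo et al. (2025) | This paper |
|---|---|---|
| Primal update | Pushback lemma, with a KL divergence to the optimal policy | Tangent bounds (7) |
| Dual update | Shifted variable and a two-case drift lemma | Identity (9) |
| Coupling | Cross-term lemma, Hölder's and Pinsker's inequalities | Add (8) and (9), and complete a square |
| Changing estimator | Bound on $\sum_t\lVert\check g_t-\check g_{t-1}\rVert^2$ over all actions | Not needed |
| Oracle failure | A priori bound on the dual variable | Not needed |

*Table 1.* Ingredients of the two proofs. Section 5 contains the whole of the new proof.

## 2. Related Works

**Constrained bandits and online learning.** Ben Yahmed (2026) obtains the same worst-case rates, as well as instance-dependent regret bounds, with a different algorithm that solves an optimistic linear program over policies in every round. Its worst-case analysis is very short because each policy is feasible and optimal for the estimated program. The policies of Optimistic³ need be neither, so that argument does not apply to them. Sarkar & Sinha (2026) consider adversarial contexts, and Yu et al. (2026) remove Slater's condition from online convex optimization with stochastic constraints. These works also analyze other algorithms.

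**Primal-dual methods.** With exact estimates, Optimistic³ is the primal-dual hybrid gradient method of Chambolle & Pock (2011) with an entropic primal step, a variant covered by Chambolle & Pock (2016). The shifted dual variable in the original proof follows the virtual queue recursion of Yu & Neely (2017). A Lyapunov function with a primal-dual cross term is a standard tool for this method (He & Yuan, 2012; Chambolle & Pock, 2016), and we borrow that idea. Lu & Yang (2023) use it in a four-line proof of the Euclidean convergence rate. Their extension to inexact updates assumes a bounded domain and pays its diameter times the norm of each error. Here the dual domain is unbounded, and the errors are controlled only under the policy being played.

**Potential arguments.** The soft maximum is the classical potential for exponential weights (Freund & Schapire, 1997; Abernethy et al., 2014). The upper bound in (7) is a form of Hoeffding's lemma (Hoeffding, 1963), the convex dual of Pinsker's inequality, and we include its usual proof. Wibisono et al. (2022) analyze alternating mirror descent through a related energy in the space of cumulative scores. Our last step, which bounds the dual variable using the fact that regret is at least $-T$, is taken from Guo et al. (2025); see also Sinha & Vaze (2024). Our contribution is the one-step argument of Lemma 5.3, which handles the primal-dual coupling and the changing estimates together.

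## 3. Stochastic Constrained Contextual Bandits

This section recalls the model and the two performance measures.

**Model:** Contexts $x_t\in\mathcal X$ are i.i.d. with a known law, and the action set $\mathcal A$ has $K$ elements. After seeing $x_t$ and choosing $a_t$, the learner observes a reward $r_t\in[0,1]$ and a cost $c_t\in[-1,1]$. Let $\mathcal H_t$ be the history of the first $t$ rounds.

**Assumption 3.1.** There are functions $f\in\mathcal F$ with values in $[0,1]$ and $g\in\mathcal G$ with values in $[-1,1]$ such that, given $(\mathcal H_{t-1},x_t,a_t)$, the means of $r_t$ and $c_t$ are $f(x_t,a_t)$ and $g(x_t,a_t)$.

A policy $\pi$ assigns to each context $x$ a distribution $\pi(\cdot\mid x)$ on $\mathcal A$. All functions are taken to be measurable. Our brackets include the average over a fresh context:

$$\langle\pi,h\rangle:=\mathbb E_x\sum_{a}\pi(a\mid x)\,h(x,a).$$

**Regret and Constraint Violation:** Let $\pi^*$ maximize $\langle\pi,f\rangle$ subject to $\langle\pi,g\rangle\le0$, and put $\nu^*=\langle\pi^*,f\rangle$. This program is assumed to have a solution, but it need not be strictly feasible. Define

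$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^T r_t,\qquad \mathcal V(T)=\mathbb E\sum_{t=1}^T c_t.$$

**Assumption 3.2.** From $\mathcal H_{t-1}$, the learning oracles produce bounded functions $\hat f_t,\check g_t$ and widths $\varepsilon_t\ge0$ on $\mathcal X\times\mathcal A$. The event

$$\mathcal E=\big\{\,0\le\hat f_t-f\le2\varepsilon_t\ \text{ and }\ 0\le g-\check g_t\le2\varepsilon_t\ \text{ for all }t\le T\,\big\}$$

has probability at least $1-p$, and

$$\mathbb E\sum_{t=1}^T\varepsilon_t(x_t,a_t)^2\le\Gamma. \tag{1}$$

Guo et al. (2025) take $p=1/T^2$ and bound the sum of squared widths by $\Gamma_0=O(\log(\max(|\mathcal F|,|\mathcal G|)/p))$. Their assumption implies (1) with $\Gamma\le K\Gamma_0$, whether the widths are evaluated at the played actions or at all actions (Appendix A).

## 4. The triple-optimistic algorithm

We write the algorithm of Guo et al. (2025) in terms of a cumulative score $\theta_t:\mathcal X\times\mathcal A\to\mathbb R$.

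---

**Optimistic³**

**Initialization:** $\alpha\ge2$, $\theta_0=0$, uniform $\pi_0$, and $Q_1=u_0=0$.

For $t=1,\dots,T$:

- **Learning:** Obtain $\hat f_t$ and $\check g_t$ from the oracles.
- **Decision:** Set
$$\theta_t=\theta_{t-1}+\hat f_t-Q_t\check g_t,\qquad \pi_t(a\mid x)\propto e^{\theta_t(x,a)/\alpha}. \tag{2}$$
- **Feedback:** Observe $x_t$, play $a_t\sim\pi_t(\cdot\mid x_t)$, and observe $r_t,c_t$.
- **Dual Update:** Set
$$u_t=\langle\pi_t,\check g_t\rangle,\qquad Q_{t+1}=(Q_t+2u_t-u_{t-1})^+. \tag{3}$$

---

**Primal Decision:** Guo et al. state this step as a KL-regularized maximization, with closed form $\pi_t\propto\pi_{t-1}\exp((\hat f_t-Q_t\check g_t)/\alpha)$. Iterating it from the uniform policy gives (2). The update acts on the policy at every context. Appendix A shows that their theorem requires this reading.

**Dual Update:** The number $u_t$ is the estimated cost of $\pi_t$, computed from the known context law. The convention $u_0=0$ is the one in their Appendix B.1.

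## 5. Theoretical Results

We first state the theorem with explicit constants. We then prove the potential inequality and deduce the two bounds from it.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $\alpha\ge2$, and put*

$$B=2\sqrt{T\Gamma}+16\Gamma+\alpha\log K+3.$$

*Then Optimistic³ satisfies*

$$\mathcal R(T)\le B+pT,\qquad \mathcal V(T)\le\sqrt{2(T+B)}+4\sqrt{T\Gamma}+2+pT. \tag{4}$$

*Remark 5.2.* With $p=1/T^2$, $\Gamma\le K\Gamma_0$ and any fixed $\alpha\ge2$, this gives

$$\mathcal R(T)=\tilde O(\sqrt T),\qquad \mathcal V(T)=\tilde O(\sqrt T),$$

which is Theorem 5.1 of Guo et al. (2025). The term $\alpha\log K$ also occurs in their bound. Neither Slater's condition nor the existence of a Lagrange multiplier is assumed.

### 5.1. A One-Step Bound for the Potential

Define the soft maximum

$$\Lambda(\theta)=\alpha\,\mathbb E_x\log\sum_a e^{\theta(x,a)/\alpha}. \tag{5}$$

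For $t\ge0$, define the potential and the cost error by

$$\Phi_t=\Lambda(\theta_t)+\tfrac12Q_{t+1}^2-Q_{t+1}u_t,\qquad e_t=\langle\pi_t,g\rangle-u_t. \tag{6}$$

**Lemma 5.3.** *On every sample path and for every $t\ge1$,*

$$\Phi_t-\Phi_{t-1}\le\langle\pi_t,\hat f_t\rangle+(e_t-e_{t-1})^2.$$

*Proof.* Fix $j\ge0$, a bounded function $h$ and a context $x$, and consider

$$s\mapsto\alpha\log\sum_a e^{(\theta_j+sh)(x,a)/\alpha}.$$

Under the distribution on $\mathcal A$ proportional to the summands, the first derivative is the mean of $h(x,\cdot)$ and the second is its variance divided by $\alpha$. Since $\alpha\ge2$, the second derivative lies in $[0,\frac12\|h\|_\infty^2]$. Taylor's theorem, averaged over $x$, gives

$$0\le\Lambda(\theta_j+h)-\Lambda(\theta_j)-\langle\pi_j,h\rangle\le\tfrac14\|h\|_\infty^2. \tag{7}$$

Put $d=Q_{t+1}-Q_t$ and consider the point $\theta_{t-1}+dg=\theta_t+(dg-\hat f_t+Q_t\check g_t)$. Use the lower bound in (7) with $j=t$ and the upper bound with $j=t-1$. As $|g|\le1$,

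$$\begin{aligned}
\Lambda(\theta_t)+d\langle\pi_t,g\rangle-\langle\pi_t,\hat f_t\rangle+Q_tu_t
&\le\Lambda(\theta_{t-1}+dg)\\
&\le\Lambda(\theta_{t-1})+d\langle\pi_{t-1},g\rangle+\tfrac14d^2.
\end{aligned}\tag{8}$$

Since $z^+(z^+-z)=0$ for every real $z$, the update (3) gives $Q_{t+1}d=Q_{t+1}(2u_t-u_{t-1})$. Substituting this into $\frac12Q_{t+1}^2-\frac12Q_t^2=Q_{t+1}d-\frac12d^2$ yields

$$\big(\tfrac12Q_{t+1}^2-Q_{t+1}u_t\big)-\big(\tfrac12Q_t^2-Q_tu_{t-1}\big)=Q_tu_t+d(u_t-u_{t-1})-\tfrac12d^2. \tag{9}$$

Adding (8) and (9) and completing the square, we obtain

$$\Phi_t-\Phi_{t-1}\le\langle\pi_t,\hat f_t\rangle-d(e_t-e_{t-1})-\tfrac14d^2\le\langle\pi_t,\hat f_t\rangle+(e_t-e_{t-1})^2.\qquad\square$$

*Remark 5.4.* Identity (9) explains the auxiliary point. The optimistic dual update contributes a gain of $\frac12d^2$ and a cross term $d(u_t-u_{t-1})$. Passing from $\theta_{t-1}$ to $\theta_t$ through $\theta_{t-1}+dg$ creates the opposite cross term, up to estimation error, and uses only half of the gain.

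### 5.2. Regret analysis

Let

$$R=\sum_{t=1}^T\big(\nu^*-\langle\pi_t,f\rangle\big),\qquad V=\sum_{t=1}^T\langle\pi_t,g\rangle,\qquad w_t=2\langle\pi_t,\varepsilon_t\rangle.$$

Both $R$ and $V$ lie in $[-T,T]$. The history $\mathcal H_{t-1}$ determines $\pi_t$ and $\varepsilon_t$, and $x_t$ is independent of it. Hence $\mathcal R(T)=\mathbb ER$ and $\mathcal V(T)=\mathbb EV$, and $w_t=2\,\mathbb E[\varepsilon_t(x_t,a_t)\mid\mathcal H_{t-1}]$. By (1) and Cauchy–Schwarz,

$$\mathbb E\sum_t w_t^2\le4\Gamma,\qquad \mathbb E\sum_t w_t\le2\sqrt{T\Gamma}. \tag{10}$$

Suppose that $\mathcal E$ holds. For $t\ge1$ we have $0\le e_t\le w_t$ and $\langle\pi_t,\hat f_t\rangle\le\langle\pi_t,f\rangle+w_t$. Also $|e_0|\le1$ and $\Phi_0=\alpha\log K$. Summing Lemma 5.3 and using $(e_t-e_{t-1})^2\le2e_t^2+2e_{t-1}^2$ gives the upper bound

$$\Phi_T\le\alpha\log K+2+\sum_t\big(\langle\pi_t,f\rangle+w_t+4w_t^2\big).$$

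For the lower bound, a soft maximum is at least any average. Since $\hat f_t\ge f$, $Q_t\ge0$ and $\langle\pi^*,\check g_t\rangle\le\langle\pi^*,g\rangle\le0$,

$$\Lambda(\theta_T)\ge\langle\pi^*,\theta_T\rangle=\sum_t\langle\pi^*,\hat f_t-Q_t\check g_t\rangle\ge T\nu^*.$$

As $u_T\le\langle\pi_T,g\rangle\le1$, it follows that

$$\Phi_T\ge T\nu^*+\tfrac12(Q_{T+1}-1)^2-\tfrac12.$$

Compare the two bounds on $\Phi_T$, take expectations over $\mathcal E$, and apply (10):

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(R+\tfrac12(Q_{T+1}-1)^2\Big)\Big]\le B. \tag{11}$$

Dropping the square and using $R\le T$ outside $\mathcal E$ proves $\mathcal R(T)\le B+pT$.

### 5.3. Violation analysis

Since $R\ge-T$, inequality (11) and Cauchy–Schwarz give

$$\mathbb E[\mathbf 1_{\mathcal E}\,Q_{T+1}]\le1+\sqrt{2(T+B)}.$$

By (3), $Q_{t+1}-Q_t\ge2u_t-u_{t-1}$, and summing gives $Q_{T+1}\ge u_T+\sum_{t=1}^Tu_t$. On $\mathcal E$ we also have $-u_T=e_T-\langle\pi_T,g\rangle\le w_T+1$, so

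$$V=\sum_{t=1}^T(u_t+e_t)\le Q_{T+1}+1+2\sum_{t=1}^Tw_t.$$

Taking expectations, with (10) on $\mathcal E$ and $V\le T$ outside it, gives

$$\mathcal V(T)\le\sqrt{2(T+B)}+4\sqrt{T\Gamma}+2+pT.$$

This completes the proof of Theorem 5.1. $\square$

## 6. Conclusion

The $\tilde O(\sqrt T)$ regret and violation bounds for Optimistic³ follow from an upper and a lower bound on one potential. The upper bound is a deterministic one-step inequality, and the lower bound uses only optimism and feasibility of the benchmark. Like the original theorem, ours assumes a known context law. We have not revisited the separate results of Guo et al. (2025) on knapsack and adversarial constraints.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.

Ben Yahmed, A. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

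Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145, 2011.

Chambolle, A. and Pock, T. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159:253–287, 2016.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

Guo, H. and Liu, X. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, PMLR 247:2204–2231, 2024.

Guo, H., Zu, L., and Liu, X. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, PMLR 267:21252–21276, 2025.

He, B. and Yuan, X. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM Journal on Imaging Sciences*, 5:119–149, 2012.

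Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Lu, H. and Yang, J. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

Sarkar, D. and Sinha, A. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

Sinha, A. and Vaze, R. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

Slivkins, A., Sankararaman, K. A., and Foster, D. J. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

Wibisono, A., Tao, M., and Piliouras, G. Alternating mirror descent for constrained min-max games. arXiv:2206.04160, 2022.

Yu, H. and Neely, M. J. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. *SIAM Journal on Optimization*, 27:759–783, 2017.

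Yu, K., Lee, J., and Lee, D. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A. Correspondence with the original statement

Guo et al. (2025) leave two conventions implicit. This appendix checks that our way of fixing them does not weaken their theorem. The proof of (4) does not use it.

### A.1. The confidence widths

Their Assumption 3.2 bounds $\sum_t\|\varepsilon_t(x,a,p)\|^2$ by $\Gamma_0$ without specifying $(x,a)$. There are three natural readings.

- If the bound holds along the played pairs $(x_t,a_t)$, as in Ben Yahmed (2026), then (1) holds with $\Gamma=\Gamma_0$.
- If it holds along $(x_t,a)$ for every action $a$, then $\varepsilon_t(x_t,a_t)^2\le\sum_a\varepsilon_t(x_t,a)^2$ gives (1) with $\Gamma=K\Gamma_0$.
- If it holds for every fixed $(x,a)$, then
$$\mathbb E\sum_t\varepsilon_t(x_t,a_t)^2=\mathbb E\sum_t\langle\pi_t,\varepsilon_t^2\rangle\le\mathbb E\,\mathbb E_x\sum_a\sum_t\varepsilon_t(x,a)^2\le K\Gamma_0.$$

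The original proof uses errors at all actions, which can be much larger than the errors at the played ones. For example, take UCB widths $\sqrt{\log T/(1+n)}$ after $n$ pulls of an arm. The sum in (1) is then $O(K\log^2T)$. An arm pulled only $N$ times in total contributes at least $T\log T/(1+N)$ to the sum over all actions.

### A.2. The policy update

Guo et al. define a policy as a map from contexts to distributions, but display its update only at $x_t$. We apply the update at every context. One could instead share one distribution among all contexts, or update only the context just observed. Both alternatives have linear regret.

Let $x$ be uniform on $[0,1)$, and take $\mathcal A=\{0,1\}$, $f(x,a)=\mathbf 1\{a=\lfloor2x\rfloor\}$, $g=0$ and exact oracles. Then $\nu^*=1$ and $Q_t=0$ for all $t$.

Under either alternative, the distribution to be updated in round $t$ is almost surely determined by $\mathcal H_{t-1}$. In the second it is uniform, because $x_t$ is almost surely new. Given $\mathcal H_{t-1}$, the action with reward zero is uniform on $\mathcal A$, so its mass $m$ before the update has mean $\frac12$. After the update its mass is

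$$\frac{m}{m+(1-m)e^{1/\alpha}}\ge me^{-1/\alpha}.$$

Hence $\mathcal R(T)\ge\frac12e^{-1/\alpha}T\ge T/4$ for every $\alpha\ge2$. Of the three readings of the update, only (2) is consistent with the original theorem.
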